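# Ekeland's principle for equilibrium problems in Euclidean spaces by one minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Kassay and Pini proved an Ekeland principle for bifunctions on a closed subset of a Euclidean space. The bifunction is assumed to vanish on the diagonal, to satisfy the triangle inequality, and to be lower semicontinuous and bounded below in its second variable. We prove their theorem, including the localization and the strict inequality, by one application of the Weierstrass theorem. The proof needs neither the iteration of the original argument nor the two successive minimizations of the finite-dimensional textbook argument. It relies on compactness, and so does not extend to arbitrary complete metric spaces. We also obtain short proofs of their version for systems and of their existence theorems on compact sets and under coercivity.

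*Keywords:* Equilibrium problem; Ekeland's principle; Weierstrass theorem; System of equilibrium problems

## 1. Introduction

Given a set $D$ and a function $f:D\times D\to\mathbb R$, the equilibrium problem (see [3]) asks for a point

$$\bar x\in D\quad\text{with}\quad f(\bar x,y)\ge 0\quad\forall y\in D. \tag{EP}$$

For a system (see [1]), the data are sets $D_i$ and functions $f_i:D\times D_i\to\mathbb R$, where $i\in I=\{1,\dots,m\}$ and $D=\prod_{i\in I}D_i$. One then looks for

$$\bar x\in D\quad\text{with}\quad f_i(\bar x,y_i)\ge 0\quad\forall i\in I,\ \forall y_i\in D_i. \tag{SEP}$$

Bianchi, Kassay and Pini [2] studied both problems on closed subsets of Euclidean spaces, without convexity. Their main result, Theorem 2.1 below, is a version of Ekeland's principle [8] for bifunctions that satisfy the triangle inequality. They prove it by constructing a decreasing sequence of closed sets with diameters tending to zero, as in the classical proof in [9].

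A second route applies Ekeland's principle to the function $g=f(x_0,\cdot)$, where $x_0$ is the starting point. Oettli and Théra [11] had already shown that a bifunction principle of this type is equivalent to Ekeland's in complete metric spaces; see also Castellani and Giuli [5]. This reduction is short, but it leaves Ekeland's principle to be proved.

In finite dimensions that can be done by compactness. The idea of minimizing the penalized function $h=g+\varepsilon\|\cdot-x_0\|$ is found in Hiriart-Urruty [10]. A minimizer of $h$ need not satisfy the strict inequality of the principle, so Rockafellar and Wets [12, Proposition 1.43] and Borwein and Lewis [4, Section 7.1] minimize twice: first $h$, and then $g$ over the set of minimizers of $h$. Combined with the reduction above, this is the simplest earlier proof of Theorem 2.1 known to us. A recent one-step construction by proximal points [7, Theorem 1.1] assumes convexity and gives the non-strict inequality.

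In this paper we show that the penalized function need not be minimized at all. Any minimizer of $g$ on the set $\{h\le0\}$ satisfies the whole conclusion. The ingredients are borrowed: this set is the first of the nested sets in [2,9], where $g$ is minimized on it only approximately, and the verification by two cases is modelled on [4,12]. Our contribution is the observation that one exact minimization on this set finishes the proof. We know of no earlier source for this argument, although something so short may have been noticed before.

The only result we quote in the proofs is the Weierstrass theorem: *a lower semicontinuous real function on a nonempty compact set attains its minimum.*

## 2. The variational principle

Let $D$ be a nonempty closed subset of a Euclidean space, and let $f:D\times D\to\mathbb R$.

**Theorem 2.1** ([2, Theorem 2.1]). *Suppose that*

(i) *for each $x\in D$, the function $f(x,\cdot)$ is lower semicontinuous and bounded below;*

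(ii) *$f(x,x)=0$ for all $x\in D$;*

(iii) *$f(z,x)\le f(z,y)+f(y,x)$ for all $x,y,z\in D$.*

*Given $\varepsilon>0$ and $x_0\in D$, there is a point $\bar x\in D$ with*

$$f(x_0,\bar x)+\varepsilon\|x_0-\bar x\|\le0, \tag{2.1}$$

$$f(\bar x,x)+\varepsilon\|\bar x-x\|>0\quad\forall x\in D\setminus\{\bar x\}. \tag{2.2}$$

**Proof.** Put $g=f(x_0,\cdot)$ and

$$S=\{x\in D:\ g(x)+\varepsilon\|x-x_0\|\le0\}.$$

By (ii), $x_0\in S$. By (i), $S$ is closed and lies in the ball of centre $x_0$ and radius $-\varepsilon^{-1}\inf_D g$. Hence $S$ is compact, and $g$ attains its minimum over $S$ at some point $\bar x$. Inequality (2.1) says that $\bar x\in S$.

Let $x\in D\setminus\{\bar x\}$. By (iii), $f(\bar x,x)\ge g(x)-g(\bar x)$. If $x\in S$, the choice of $\bar x$ gives

$$g(x)-g(\bar x)\ge0>-\varepsilon\|\bar x-x\|.$$

If $x\notin S$, then, since $\bar x\in S$,

$$g(x)-g(\bar x)>-\varepsilon\|x-x_0\|+\varepsilon\|\bar x-x_0\|\ge-\varepsilon\|\bar x-x\|.$$

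In both cases (2.2) follows. □

**Remark 2.1.** With $h=g+\varepsilon\|\cdot-x_0\|$, the argument of [4,12] has five steps:

1. show that the level sets of $h$ are compact;
2. minimize $h$;
3. note that the set $M$ of its minimizers is compact;
4. minimize $g$ on $M$;
5. check the conclusion on $M$ and off $M$.

Our proof omits steps 2 and 3, and performs steps 4 and 5 on a level set already supplied by step 1. The localization (2.1) then holds by definition.

One cannot shorten that argument by stopping after step 2 instead. For $D=[0,1]$, $f(x,y)=x-y$, $x_0=0$ and $\varepsilon=1$, every point minimizes $h$, but only $\bar x=1$ satisfies (2.2).

**Remark 2.2.** The first case of the proof gives more than was stated: $f(\bar x,x)\ge0$ for all $x\in S$. Thus $\bar x$ solves the equilibrium problem on $S$ exactly.

The point obtained from two minimizations may lack this property. Take $D=\{0,1,2\}$ and $f(x,y)=g(y)-g(x)$, where $g(0)=0$, $g(1)=-2$ and $g(2)=-5/2$. For $x_0=0$ and $\varepsilon=1$ we have $S=D$ and $M=\{1\}$, while $f(1,2)<0$. Our proof selects $\bar x=2$.

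**Remark 2.3.** We used (i) and (ii) only at $x=x_0$, and (iii) only at $z=x_0$. Finite dimension served only to make $S$ compact. The same proof therefore works in two further settings:

- $D$ is a metric space whose closed bounded subsets are compact.
- $D$ is a weakly closed subset of a reflexive Banach space, and $f(x_0,\cdot)$ is weakly lower semicontinuous. Here $S$ is bounded and weakly closed, hence weakly compact.

In an arbitrary complete metric space $g$ need not attain its minimum on $S$. The principle remains true there [11], but we claim no simplification in that setting.

We turn to systems. From now on, each $D_i$ is a nonempty closed subset of a Euclidean space with norm $\|\cdot\|_i$, and $x_i$ denotes the $i$th component of $x\in\prod_{i\in I}D_i$. The triangle inequality takes the form

$$f_i(z,x_i)\le f_i(z,y_i)+f_i(y,x_i)\quad\forall i\in I,\ \forall x,y,z\in \textstyle\prod_{j\in I}D_j. \tag{2.3}$$

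Given a point $x^0$ of the product, define

$$\varphi_i(u,v)=f_i(x^0,v)-f_i(x^0,u),\qquad u,v\in D_i.$$

Each $\varphi_i$ satisfies (ii) and (iii) of Theorem 2.1 on $D_i$. Taking $z=x^0$ in (2.3) gives

$$f_i(y,v)\ge\varphi_i(y_i,v)\quad\forall y\in \textstyle\prod_{j\in I}D_j,\ \forall v\in D_i. \tag{2.4}$$

This allows us to treat the components separately.

**Theorem 2.2** ([2, Theorem 2.2]). *Let $D=\prod_{i\in I}D_i$ and assume (2.3). Suppose that, for all $i\in I$ and $x\in D$, the function $f_i(x,\cdot)$ is lower semicontinuous and bounded below, and $f_i(x,x_i)=0$. Given $\varepsilon>0$ and $x^0\in D$, there is a point $\bar x\in D$ such that, for all $i\in I$,*

$$f_i(x^0,\bar x_i)+\varepsilon\|x_i^0-\bar x_i\|_i\le0,$$

$$f_i(\bar x,v)+\varepsilon\|\bar x_i-v\|_i>0\quad\forall v\in D_i\setminus\{\bar x_i\}.$$

**Proof.** Let $\bar x_i$ be the point given by Theorem 2.1 for $\varphi_i$ and the starting point $x_i^0$, and put $\bar x=(\bar x_1,\dots,\bar x_m)$. Since $\varphi_i(x_i^0,\cdot)=f_i(x^0,\cdot)$, the first inequality is (2.1). The second follows from (2.2) and (2.4). □

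## 3. Existence of equilibria on compact sets

In [2], exact solutions are obtained as limits of approximate ones, using upper semicontinuity in the first variable. It is known that the continuity assumptions of [2] can be weakened (see [5,6]), and we claim no novelty for the statements of this section or the next. We include them because minimizing $f(x_0,\cdot)$ also proves them directly. The following two results contain [2, Propositions 3.2 and 3.3].

**Proposition 3.1.** *Let $D$ be nonempty and compact. Suppose that $f$ satisfies* (iii) *of Theorem 2.1 and that $f(x_0,\cdot)$ is lower semicontinuous for some $x_0\in D$. Then* (EP) *has a solution.*

**Proof.** Let $\bar x$ minimize $f(x_0,\cdot)$ on $D$. By (iii),

$$f(\bar x,y)\ge f(x_0,y)-f(x_0,\bar x)\ge0\quad\forall y\in D. \qquad\square$$

**Proposition 3.2.** *Let every $D_i$ be compact and assume (2.3). Suppose that, for some $x^0\in\prod_{i\in I}D_i$, all the functions $f_i(x^0,\cdot)$ are lower semicontinuous. Then* (SEP) *has a solution.*

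**Proof.** Let $\bar x_i$ minimize $f_i(x^0,\cdot)$ on $D_i$. By (2.4), $f_i(\bar x,v)\ge\varphi_i(\bar x_i,v)\ge0$ for all $i\in I$ and $v\in D_i$. □

## 4. Existence of equilibria on noncompact sets

Let $D$ again be a nonempty closed subset of a Euclidean space. The coercivity condition used in [2] requires a number $r>0$ such that

$$x\in D,\ \|x\|>r\ \Longrightarrow\ \exists y\in D:\ \|y\|<\|x\|,\ f(x,y)\le0. \tag{C}$$

The next result contains [2, Theorem 4.1].

**Theorem 4.1.** *Suppose that $f$ satisfies* (C) *and* (iii) *of Theorem 2.1, and that $f(x_0,\cdot)$ is lower semicontinuous for some $x_0\in D$. Then* (EP) *has a solution.*

**Proof.** Put $g=f(x_0,\cdot)$ and $K=\{x\in D:\|x\|\le r\}$. For $x\in D$, the nonempty closed set $\{y\in D:g(y)\le g(x)\}$ has a point $u$ of least norm. If $\|u\|>r$, then (C) and (iii) give $y\in D$ with $\|y\|<\|u\|$ and

$$g(y)\le g(u)+f(u,y)\le g(u)\le g(x),$$

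contrary to the choice of $u$. So for each $x\in D$ there is $u\in K$ with $g(u)\le g(x)$.

It follows that the compact set $K$ is nonempty, and that a minimizer $\bar x$ of $g$ on $K$ minimizes $g$ on $D$. By (iii), $f(\bar x,y)\ge g(y)-g(\bar x)\ge0$ for all $y\in D$. □

For systems, with $D=\prod_{i\in I}D_i$, the condition used in the proof of [2, Theorem 4.2] requires a number $r>0$ such that, for every $i\in I$,

$$x\in D,\ \|x_i\|_i>r\ \Longrightarrow\ \exists v\in D_i:\ \|v\|_i<\|x_i\|_i,\ f_i(x,v)\le0. \tag{CS}$$

**Theorem 4.2.** *Assume (2.3) and* (CS)*. Suppose that, for some $x^0\in D$, all the functions $f_i(x^0,\cdot)$ are lower semicontinuous. Then* (SEP) *has a solution.*

**Proof.** Every $u\in D_i$ is the $i$th component of a point of $D$, so (CS) and (2.4) show that $\varphi_i$ satisfies (C) on $D_i$. Theorem 4.1 gives $\bar x_i\in D_i$ with $\varphi_i(\bar x_i,v)\ge0$ for all $v\in D_i$. By (2.4), the point $\bar x=(\bar x_1,\dots,\bar x_m)$ solves (SEP). □
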